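# INTEGRAL TESTS IN THE TAILS FOR WEIGHTED UNIFORM EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

The nondecreasing upper and lower class sequences are determined, in every dimension, for the supremum of the power weighted uniform empirical process over the region $t_1\cdots t_d\le k_n/n$, where $k_n$ is nondecreasing and $k_n/n\to0$. For weight exponents strictly between $0$ and $\frac12$ the criterion consists of two explicit series. For the unweighted process, with $k_n$ at least of order $\log\log n$, it consists of one. This sharpens the laws of the iterated logarithm of Einmahl and Mason and gives their exact constant without further regularity of $k_n$. The results follow from one integral test for monotone boundaries in the tails, which covers both the Gaussian and the Poisson range.

## 1. Notation and statements of the results.

Fix $d\in\mathbb N$ and let $F_n$ be the empirical distribution function of the first $n$ of the independent vectors $X_1,X_2,\dots$, each uniform on $[0,1]^d$. Put $|t|=t_1\cdots t_d$ and $U_n(t)=n^{1/2}(F_n(t)-|t|)$. Throughout, $\{k_n\}$ satisfies

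$$\text{(K)}\qquad 0<k_n\le n,\qquad k_n\uparrow,\qquad p_n:=k_n/n\to0,$$

where $\uparrow$ means nondecreasing. For $0\le\nu\le\frac12$ write $\gamma=\frac12-\nu$, $L_n=\log(n/k_n)$ and

$$D_{n,\nu}=\sup_{0<|t|\le p_n}p_n^{-\nu}|U_n(t)|/|t|^{\gamma}.$$

Our aim is to decide, for a given sequence $\lambda_n\uparrow\infty$, whether $D_{n,\nu}>\lambda_n$ infinitely often.

We first recall what is known. Let $0<\nu<\frac12$ and $a_n=n^{-1}(k_n^{2\nu}\log\log n)^{-1/(1-2\nu)}$. Einmahl and Mason (1988, Theorem 1) showed that $\limsup D_{n,\nu}/(\log\log n)^{1/2}$ is almost surely infinite unless

$$\sum a_n(\log n)^{d-1}<\infty.\tag{1.1}$$

[Their series has $\log(1/a_n)$, which is of the order of $\log n$.] Under (1.1) and $p_n\downarrow0$ they bounded the lim sup by $(2d)^{1/2}$, with equality for $d=1$. If moreover $\log L_n/\log\log n\to\alpha$, they identified it as $(2(1+\alpha(d-1)))^{1/2}$. They proved companion results for $\nu=\frac12$ and, when $d=1$, for a trimmed supremum. The case $\nu=0$ is due to Csáki (1975) and Einmahl and Mason (1985).

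For $d=1$, Mason (1988) obtained a strong invariance principle and Einmahl (1992) characterized the law of the iterated logarithm for general weights. Weighted processes indexed by sets and by functions are treated in Alexander (1987) and Giné and Koltchinskii (2006). Where a law of the iterated logarithm holds, results of this kind locate the critical $\lambda_n$ at best up to a factor $1+o(1)$. Exact tests like that of Erdős (1942) exist for the unweighted supremum over the whole cube [Chung (1949); Adler and Brown (1986)] and for single small order statistics [Kiefer (1972); Deheuvels (1986)]. We know of no such test for $D_{n,\nu}$ with $\nu>0$.

Below, a series is called convergent if its sum is finite after finitely many terms are discarded.

**THEOREM 1.** *Assume* (K), $0<\nu<\frac12$ *and* $0<\lambda_n\uparrow\infty$. *Then* $P(D_{n,\nu}>\lambda_n\text{ i.o.})=0$ *if both*

$$\sum\frac{(\log n)^{d-1}}{n\,(\lambda_nk_n^{\nu})^{1/\gamma}}\tag{1.2}$$

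*and*

$$\sum\frac{L_n^{d-1}\lambda_n^{2d-1}}{n}\exp\Big(-\frac{\lambda_n^2}{2(1-p_n)}\Big)\tag{1.3}$$

*converge. Otherwise the probability is* $1$.

For $\nu=\frac12$ the binomial exponent is needed. For $z\ge0$ set

$$\Psi(p,z)=\int_0^1\frac{(1-s)\,ds}{(1+sz)\,(1-p(1+sz))}$$

if $p(1+z)\le1$, and $\Psi(p,z)=\infty$ otherwise.

**THEOREM 2.** *Assume* (K), $\liminf k_n/\log\log n>0$ *and* $0<\lambda_n\uparrow\infty$. *Then* $P(D_{n,1/2}>\lambda_n\text{ i.o.})$ *is* $0$ *or* $1$ *according as*

$$\sum\frac{L_n^{d-1}\lambda_n^{2d-1}}{n}\exp\big(-\lambda_n^2\,\Psi(p_n,\lambda_n/k_n^{1/2})\big)\tag{1.4}$$

*converges or diverges.*

For $r\in\mathbb N$, let $D^{(r)}_{n,\nu}$ be the supremum defining $D_{n,\nu}$, restricted to those $t$ with $nF_n(t)\ge r$ (and $0$ if there are none). For $d=1$ this is the trimmed statistic of Einmahl and Mason (1988).

**THEOREM 3.** *For all* $d,r\in\mathbb N$, *Theorem 1 holds for* $D^{(r)}_{n,\nu}$ *with* (1.2) *replaced by*

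$$\sum\frac{(\log n)^{d-1}}{n\,(\lambda_nk_n^{\nu})^{r/\gamma}}.\tag{1.5}$$

These tests give the constant in the law of the iterated logarithm for every sequence satisfying (K). Define

$$\kappa=\limsup_{n\to\infty}\frac{\log\sum_{i\le n}i^{-1}L_i^{d-1}}{\log\log n}\in[1,d],\qquad \bar\alpha=\limsup_{n\to\infty}\frac{\log L_n}{\log\log n}.$$

**COROLLARY 1.** *Assume* (K). *Suppose that either* $0<\nu<\frac12$ *and* (1.1) *holds, or* $\nu=\frac12$ *and* $k_n/\log\log n\to\infty$. *Then*

$$\limsup_{n\to\infty}D_{n,\nu}/(\log\log n)^{1/2}=(2\kappa)^{1/2}\quad a.s.$$

*If* $p_n\downarrow0$, *then* $\kappa=1+\bar\alpha(d-1)$.

They also give terms of lower order, for example the following.

**COROLLARY 2.** *If* $k_n=n^\theta$, $0<\theta<1$, *and* $0<\nu\le\frac12$, *then*

$$\limsup_{n\to\infty}\frac{D_{n,\nu}^2-2d\log\log n}{\log\log\log n}=2d+1\quad a.s.$$

REMARK 1. Without monotonicity of $p_n$ the formula $\kappa=1+\bar\alpha(d-1)$ can fail for $d\ge2$. Let $0<\alpha<1$ and let $n_j$ grow fast enough. For large $n$ take $k_n=n/\log n$, except that $k_n$ is held constant for $n_j\le n\le n_j\exp((\log n_j)^\alpha)$. Then $\bar\alpha=\alpha$, but $\kappa=\max(1,d\alpha)$.

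REMARK 2. The factor $1-p_n$ in (1.3) cannot be dropped. For $d=1$, $p_n=(\log\log n)^{-1/2}$ and $\lambda_n^2=2\log\log n$, the series converges with it and diverges without it.

Theorems 1–3 will be derived from a test for general boundaries. For a binomial $(n,p)$ variable $B$ put

$$\pi(n,p,y)=P(B>np+y),\qquad \rho(x,y)=1+\frac{y^2}{x+y},$$

$$f(n,p,y)=\rho(np,y)^{d+1}\pi(n,p,y),\qquad f(n,p,\infty)=0.$$

**THEOREM 4.** *Let* $y_n:(0,1]^d\to(0,\infty]$ *be Borel functions with* $y_n(t)=\infty$ *for* $|t|>\varepsilon_n$, *where* $\varepsilon_n\to0$. *Put*

$$J_n=\frac1n\int_{(0,1]^d}f(n,|t|,y_n(t))\,\frac{dt}{|t|}.$$

(i) *If* $\sum J_n$ *diverges, then almost surely, for infinitely many* $n$, *there is a* $t$ *with* $n(F_n(t)-|t|)>y_n(t)$.

(ii) *Suppose that, from some* $n$ *on,* $y_n(t)\ge\min(1,n|t|)$ *and* $y_n(t)$ *is nondecreasing in* $n$ *and in each* $t_i$. *If* $\sum J_n$ *converges, then almost surely, for all large* $n$, $\;n\big|F_n(t)-|t|\big|\le y_n(t)$ *for all* $t$.

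If $p_n\downarrow0$, then (ii) applies to the boundary $\lambda_nk_n^\nu(n|t|)^\gamma$, $|t|\le p_n$, for every $0\le\nu\le\frac12$. For monotone $p_n$, Theorem 4 therefore also decides the cases left out above, namely $\nu=0$, and $\nu=\frac12$ with $\liminf k_n/\log\log n=0$. We do not evaluate $J_n$ in those cases.

## 2. Proofs.

We begin with binomial estimates and then prove Theorem 4(ii) and Theorem 4(i). Theorems 1–3 are proved together, and the corollaries come last.

Several ideas are borrowed. Cells whose size is the reciprocal of the squared level are classical in integral tests. The divergence half uses the decomposition of Hoeffding (1948). Bounding its low order terms by resampling goes back to Kahn, Kalai and Linial (1988), and Schramm and Steif (2010) used spectral bounds in a second moment argument for exceptional times. The separate treatment of very small $|t|$ follows Einmahl and Mason (1988).

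The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and on the parameter $R$ where one is present, and in the proof of Theorems 1–3 also on $\nu$, $r$ and the given sequences. The sign $\asymp$ denotes two-sided bounds with such constants. The probability space is taken to be complete.

When $n$ and $p$ are fixed we write $x=np$, $b(l)=P(B=l)$, $\pi(y)$ and $\rho(y)$. The function $\rho$ increases in $y$, decreases in $x$, and satisfies

$$\rho(x,y)\le1+y,\qquad\rho(x,sy)\le s^2\rho(x,y),\qquad\rho(x/s,y)\le s\rho(x,y)\qquad(s\ge1).$$

Let

$$H(x,y)=(x+y)\log\Big(1+\frac yx\Big)+(n-x-y)\log\Big(1-\frac y{n-x}\Big).$$

Chernoff's bound reads $\pi(y)\le e^{-H(x,y)}$. With $V(w)=w(1-w/n)$ we have $\partial_y^2H=1/V(x+y)$, so Taylor's formula gives

$$H(x,y)=y^2\int_0^1\frac{1-s}{V(x+sy)}\,ds=\frac{y^2}{x}\Psi(p,y/x).\tag{2.1}$$

On the set $p(1+z)\le\frac12$, the function $\Psi$ is nondecreasing in $p$ and nonincreasing in $z$, and

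$$\frac{\Psi(p,0)}{1+z}\le\Psi(p,z)\le\Psi(p,0)=\frac1{2(1-p)}\le1.\tag{2.2}$$

The first inequality in (2.2) holds for all $z\ge0$.

**LEMMA 1.** (a) *For* $0\le y\le z$,

$$\pi(z)\le e\,\pi(y)\exp\Big(-\frac{z(z-y)}{2(x+z)}\Big).$$

(b) *Let* $R\ge1$, $x\ge1/R$ *and* $0\le y\le Rx$. *If* $p$ *is small enough, depending on* $R$, *then*

$$\pi(y)\asymp(1+y^2/x)^{-1/2}e^{-H(x,y)}.$$

(c) *If in addition* $0\le y'\le y$ *and* $y^2-y'^2\le Rx$, *then* $\pi(y')\le C\pi(y)$.

(d) *If* $p$ *is small enough and* $y\ge1$, *then* $P(B<x-y)\le C\pi(y)$.

PROOF. (a) For integers $l\ge x$ we have $b(l+1)\le b(l)x/(l+1)$. Hence $P(B\ge l+1)\le e^{-g(l+1)}P(B\ge l)$, where $g(w)=1-x/w$. Multiply these inequalities over $\lfloor x+y\rfloor<l\le\lfloor x+z\rfloor$. Since $g$ is increasing and $0\le g\le1$ on $[x,\infty)$, the sum of the $g(l+1)$ is at least

$$\int_{x+y}^{x+z}g(w)\,dw-1\ge\frac{z^2-y^2}{2(x+z)}-1.$$

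(b) Put $\sigma=x(x+y^2)^{-1/2}$. Then $c\le\sigma\le Cx$ and $x\le\sigma(y+\sigma)\le2x$. By (a) there is $A=A(R)$ with $A\sigma\ge2$ and $\pi(y+A\sigma)\le\pi(y)/2$. Thus $\pi(y)$ is comparable to the sum of $b(l)$ over $x+y<l\le x+y+A\sigma$, a sum of $\asymp\sigma$ terms.

For these $l$ we have $l\asymp x$ and, for small $p$, $1\le l\le n/2$. Stirling's formula gives $b(l)\asymp x^{-1/2}e^{-H(x,l-x)}$. Moreover

$$0\le\partial_yH(x,w)\le2w/x\qquad(w\ge0,\ x+w\le n/2),\tag{2.3}$$

so that $0\le H(x,l-x)-H(x,y)\le C$. This proves (b). Part (c) follows from (b) and (2.3).

(d) We may assume $1\le y<x$. If $y\le3$, then $\pi(y)\ge c$ by (b). Let $y>3$ and $a=\lfloor x-\frac12\rfloor$. For $0\le i<a$,

$$\frac{b(a+i+1)/b(a-i-1)}{b(a+i)/b(a-i)}=\frac{p^2[(n-a+\frac12)^2-(i+\frac12)^2]}{(1-p)^2[(a+\frac12)^2-(i+\frac12)^2]}\ge1,$$

because $p(n-a+\frac12)\ge x(1-p)\ge(1-p)(a+\frac12)$ and $p\le1-p$. So $b(a-i)\le b(a+i)$ for $0\le i\le a$. Hence $P(B<x-y)\le\pi(y-3)$, and (c) applies. □

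Two consequences of (a) will be used repeatedly:

$$\pi(z)\le Ce^{-\rho(z)/6}\pi(y)\qquad(z\ge3y/2),\tag{2.4}$$

$$f(n,p,z)\le Cf(n,p,y)\qquad(z\ge y).\tag{2.5}$$

For (2.5), use (2.4) if $z\ge3y/2$, and $\rho(z)\le3\rho(y)$ otherwise.

Order $T=\mathbb N\times(0,1]^d$ coordinatewise. For $u=(n,t)\in T$ put $N(u)=nF_n(t)$ and $x(u)=n|t|$. Let $\mu$ be the measure on $T$ that equals $dt/(n|t|)$ on $\{n\}\times(0,1]^d$. We need the following iterated form of Doob's inequality.

**FACT 1** [Cairoli (1970)]. Let $Z\ge0$ be indexed by a product of $d+1$ finite linearly ordered sets, with smallest point $v$. Suppose that $Z$ is a reverse submartingale in each coordinate, for a filtration that does not depend on the other coordinates. Then $E\max Z^2\le4^{d+1}EZ(v)^2$.

The process $N(u)/x(u)=F_n(t)/|t|$ is a reverse martingale in $n$ for the exchangeable filtration. It is a reverse martingale in $t_j$ for the $\sigma$-fields generated by $X_{ij}\vee t_j$ and $X_{il}$, $l\ne j$, $i\ge1$. By right continuity in $t$, Fact 1 therefore gives, for convex $\phi\ge0$,

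$$E\sup_{u\ge v}\phi\big(N(u)/x(u)\big)^2\le4^{d+1}E\phi\big(N(v)/x(v)\big)^2.\tag{2.6}$$

**LEMMA 2.** *For* $R\ge1$ *there is* $\varepsilon>0$ *with the following property. Let* $v=(n,t)\le w=(n',t')$, *where* $n\ge1/\varepsilon$ *and* $|t|\le\varepsilon$. *Let* $0<y\le\varepsilon n$ *and* $\rho=\rho(x(v),y)$, *and assume* $x(w)\le(1+R/\rho)x(v)$. *Then*

$$P\Big(\sup_{v\le u\le w}(N(u)-x(u))>y\Big)\le C\pi(n,|t|,y).$$

*If* $y\ge1$, *the same bound holds for* $|N(u)-x(u)|$.

PROOF. Write $x=x(v)$ and $p=|t|$.

*Case 1: $y\ge(1+R)x$ or $x\le1/(1+R)$.* Here $x(w)\le\max(y,1)$, so only upper deviations need be considered. Let $m=\lfloor x+y\rfloor+1$. Then $m\le4\rho$, and $m\le n/2$ for small $\varepsilon$. The event in question implies $N(w)\ge m$.

Given $N(w)\ge m$, select at random $m$ of the observations counted by $N(w)$. Their indices form a uniform $m$-subset of $\{1,\dots,n'\}$, and their positions are independent and uniform on $[0,t']$. All of them are counted by $N(v)$ with probability

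$$\Big(\frac{|t|}{|t'|}\Big)^m\prod_{i=0}^{m-1}\frac{n-i}{n'-i}\ge\Big(\frac{x(v)}{x(w)}\Big)^{2m}\ge e^{-8R}.$$

Here we used $(n'-i)/(n-i)\le(n'/n)^2$ for $i\le n/2$. Thus $P(N(w)\ge m)\le e^{8R}\pi(y)$.

*Case 2: $y<(1+R)x$ and $x>1/(1+R)$.* Now $\rho\asymp1+y^2/x$. If $\rho<4R$, then $\pi(y)\ge c$ by Lemma 1(b), and there is nothing to prove. Otherwise put $h=Ry/\rho$ and $y'=y-2h$. Then $h\asymp x/y$ and $y'\ge y/2\ge1$.

If $|N(u)-x(u)|>y$ with $v\le u\le w$, then $x|N(u)/x(u)-1|>y-h$. Apply (2.6) to $\phi(s)=(x|s-1|-y')_+$, and then Lemma 1(d) and (a). The two-sided probability is at most

$$\frac C{h^2}E(|B-x|-y')_+^2\le\frac C{h^2}\int_0^\infty s\,\pi(y'+s)\,ds\le\frac{C\pi(y')}{h^2}\int_0^\infty se^{-cs/h}\,ds\le C\pi(y').$$

Since $y^2-y'^2\le4hy\le Cx$, Lemma 1(c) finishes the proof. □

In the proof of Theorem 4 we write, for $u=(n,t)$,

$$y(u)=y_n(t),\qquad\rho(u)=\rho(x(u),y(u)),\qquad\pi(u)=\pi(n,|t|,y(u)).$$

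**PROOF OF THEOREM 4(ii).** Say that a crossing occurs at $u$ if $|N(u)-x(u)|>y(u)$. Fix a small $\eta=\eta(d)>0$. By the Glivenko–Cantelli theorem, almost surely only finitely many $n$ admit a crossing with $y(u)>\eta n$. It is therefore enough to show that, for large $n_1$,

$$P(\text{a crossing occurs in }S)\le C\sum_{n\ge n_1/e^2}J_n,\tag{2.7}$$

where $S$ is either $\{u:n\ge n_1,\ 1\le y(u)\le\eta n\}$ or $\{u:n\ge n_1,\ y(u)<1\}$. On the second set $y(u)\ge x(u)$, so only upper crossings are possible there.

For $j\ge0$ let $S_j=\{u\in S:2^j\le\rho(u)<2^{j+1}\}$ and $\delta=2^{-j}$. In the coordinates $(\log n,\log t_1,\dots,\log t_d)$, partition $T$ into the cubes $Q=\prod_{i=0}^d(z_i,z_i+\delta]$, $z_i\in\delta\mathbb Z$. Put $Q^-=\prod_{i=0}^d(z_i-\delta,z_i]$.

Suppose that $Q$ contains a point $(n,t)$ of $S_j$. Then $2^j\le1+\eta n$, so $n\delta\ge1/(2\eta)$. For small $\eta$ the first side of $Q^-$ thus contains at least $cn\delta$ integers, and

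$$\mu(Q^-)\ge c\,2^{-j(d+1)}.$$

Let $y_Q=\inf\{y(u):u\in Q\cap S_j\}$ and let $w$ be the largest point of $Q$. Every $v\in Q^-$ lies below all of $Q$ and satisfies

$$y(v)\le y_Q,\qquad x(w)\le e^{2(d+1)\delta}x(v),\qquad2^j\le\rho(x(v),y_Q)\le e^{2(d+1)}2^{j+1}.$$

So Lemma 2 applies to $v$, $w$ and $y_Q$ with $R=2e^{4(d+1)}$, provided $\eta$ is small and $n_1$ is large.

If $2^j>3\rho(v)$, then $y_Q\ge3y(v)/2$ and (2.4) is available. Put $\omega_j(v)=\exp(-2^j/6)$ in that case and $\omega_j(v)=1$ otherwise. A crossing in $Q\cap S_j$ then has probability at most $C\omega_j(v)\pi(v)$, for every $v\in Q^-$. Averaging over $v$ bounds it by

$$C\int_{Q^-}2^{j(d+1)}\omega_j(v)\pi(v)\,d\mu(v).$$

For fixed $j$ the cubes $Q^-$ are disjoint and lie in $\{n\ge n_1/e^2\}$. Also $\sum_j2^{j(d+1)}\omega_j(v)\le C\rho(v)^{d+1}$. Summation over $Q$ and $j$ gives (2.7). □

For the divergence half, let $u=(n,t)$ with $p=|t|<1$. Put $\zeta_i=(1\{X_i\le t\}-p)/(p(1-p))^{1/2}$ and

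$$\chi_j(u)=\binom nj^{-1/2}\sum_{I\subset\{1,\dots,n\},\ \#I=j}\ \prod_{i\in I}\zeta_i,\qquad0\le j\le n.$$

These variables form an orthonormal basis of the functions of $N(u)$. For $0<y<\infty$ we may therefore write

$$1\{N(u)>x+y\}=\sum_{j=0}^nq_j\chi_j(u),\qquad\sum_{j=0}^nq_j^2=\pi(y).$$

**LEMMA 3.** $\ \sum_{j\ge1}q_j^2\,j^{-(d+1)}\le C\rho(y)^{-(d+1)}\pi(y)$.

PROOF. Let $B=N(u)$ and $\rho=\rho(y)$. Replace each $X_i$, independently with probability $\frac12$, by an independent copy, and let $B'$ be the new count. Then

$$\sum_j2^{-j}q_j^2=P(B>x+y,\ B'>x+y).$$

Given the original sample, $B'$ is a sum of independent Bernoulli variables with total mean $(B+x)/2$. If $B\le x+3y/2$, this mean is at most $x+3y/4$. Bernstein's inequality then bounds the conditional probability of $B'>x+y$ by $\exp(-y^2/(32(x+y)))$. Together with (2.4) this yields

$$\sum_j2^{-j}q_j^2\le\pi(3y/2)+\pi(y)e^{-(\rho-1)/32}\le C\pi(y)e^{-\rho/32}.$$

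In the sum of the lemma, the terms with $j\le\rho/32$ thus contribute at most $C(2/e)^{\rho/32}\pi(y)$. The others contribute at most $(32/\rho)^{d+1}\pi(y)$. □

**PROOF OF THEOREM 4(i).** Let $u=(n,t)$ and $u'=(n',t')$, with $|t|,|t'|<1$. Put $t_0=n$, $t_0'=n'$ and

$$\tau(u,u')=\prod_{i=0}^d\Big(\frac{t_i\wedge t_i'}{t_i\vee t_i'}\Big)^{1/2}.$$

We have $0\le|t\wedge t'|-|t||t'|\le|t\wedge t'|(1-|t|\vee|t'|)$. So the correlation $\varphi$ of $1\{X_1\le t\}$ and $1\{X_1\le t'\}$ lies between $0$ and $|t\wedge t'|/(|t||t'|)^{1/2}$. By independence, $E\chi_j(u)\chi_{j'}(u')=0$ for $j\ne j'$. For $j\le n\le n'$,

$$0\le E\chi_j(u)\chi_j(u')=\varphi^j\binom nj^{1/2}\binom{n'}j^{-1/2}\le\tau(u,u')^j.\tag{2.8}$$

Moreover, for $1\le j\le n$,

$$\int_T\tau(u,u')^j\,d\mu(u')\le\Big(\frac4j+\frac1n\Big)\Big(\frac4j\Big)^d\le Cj^{-(d+1)}.\tag{2.9}$$

Fix a large $n_1$. Let $S\subset\{n\ge n_1\}$ be a Borel set of finite $\mu$-measure on which $n$ and $y(u)$ are bounded, and put

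$$Z=\int_S\rho(u)^{d+1}1\{N(u)>x(u)+y(u)\}\,d\mu(u).$$

Let $q_j(u)$ be the coefficients belonging to $y=y(u)$. Using (2.8), the inequality $|ab|\le(a^2+b^2)/2$, then (2.9) and Lemma 3, we get

$$\operatorname{Var}Z\le\int_S\rho(u)^{2d+2}\sum_{j=1}^nq_j(u)^2\int_T\tau(u,u')^j\,d\mu(u')\,d\mu(u)\le C\int_S\rho(u)^{d+1}\pi(u)\,d\mu(u)=C\,EZ.$$

Hence $P(Z=0)\le C/EZ$. Since $\sum_{n\ge n_1}J_n=\infty$, we can choose $S$ to make $EZ$ arbitrarily large. An upper crossing with $n\ge n_1$ therefore occurs almost surely, and $n_1$ is arbitrary. □

**PROOF OF THEOREMS 1, 2 AND 3.** Take $r=1$ for Theorems 1 and 2. Put $Y_n=\lambda_nk_n^\nu$, so that $Y_n\uparrow\infty$. With $p=|t|$ and $x=np$, define

$$y_n(p)=\max(Y_nx^\gamma,r-1)\quad(p\le p_n),\qquad y_n(p)=\infty\quad(p>p_n).$$

For large $n$, an upper crossing of $y_n$ implies that the statistic in question exceeds $\lambda_n$. This in turn implies an upper or lower crossing of $y_n$. For the trimmed statistic, note that $Y_nx^\gamma\ge r-1$ if $x\ge1$, while $N(u)\ge r$ gives $N(u)-x>r-1$ if $x<1$.

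For any boundary that depends on $t$ only through $p$,

$$J_n=\frac1{(d-1)!\,n}\int_0^1\Big(\log\frac1p\Big)^{d-1}f(n,p,y_n(p))\,\frac{dp}p.\tag{2.10}$$

All estimates below are for large $n$.

*Step 1: truncation.* Let $\Psi_n(\lambda)$ be $\Psi(p_n,0)$ if $\nu<\frac12$ and $\Psi(p_n,\lambda/k_n^{1/2})$ if $\nu=\frac12$. Put

$$g_n(\lambda)=L_n^{d-1}\lambda^{2d-1}e^{-\lambda^2\Psi_n(\lambda)}.$$

The series (1.3), respectively (1.4), is then $\sum g_n(\lambda_n)/n$.

If $\nu=\frac12$, choose $c_0>0$ with $k_n\ge c_0\log\log n$. Otherwise let $c_0=1$. Put $\Lambda_n=(M\log\log n)^{1/2}$, where $M$ is so large that $M\ge2(d+1)(1+(M/c_0)^{1/2})$. For $\lambda=s\Lambda_n$ with $s\ge1$, (2.2) gives $\lambda^2\Psi_n(\lambda)\ge s(d+1)\log\log n$. Hence

$$\sup_{\lambda\ge\Lambda_n}g_n(\lambda)\le C\Lambda_n^{2d-1}(\log n)^{-2}.$$

The convergence of $\sum g_n(\lambda_n)/n$ is therefore unaffected if we delete the terms with $\lambda_n>\Lambda_n$, or if we replace $\lambda_n$ by $\bar\lambda_n=\lambda_n\wedge\Lambda_n$.

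Put $\xi_n=(\log n)^{d\gamma/r}$ if $\nu<\frac12$, and $\xi_n=0$ if $\nu=\frac12$. For $\nu<\frac12$, the $n$th partial sum of (1.5) is at least $c(\log n)^dY_n^{-r/\gamma}$. So convergence of (1.5) implies

$$Y_n\ge c\,\xi_n.\tag{2.11}$$

*Step 2: divergence.* Suppose that $\nu<\frac12$ and (1.5) diverges. Let $x_n=(2Y_n)^{-1/\gamma}$, which tends to $0$. For $x_n/2\le x\le x_n$ we have $x\le k_n$ and $x+y_n(p)<r$. Thus $f(n,p,y_n(p))\ge b(r)\ge cx^r$. By (2.10), $J_n\ge cn^{-1}(\log n)^{d-1}Y_n^{-r/\gamma}$, and Theorem 4(i) applies.

Suppose next that $\sum g_n(\lambda_n)/n$ diverges. If $\nu<\frac12$ we may now assume (2.11). Consider an $n$ with $\lambda:=\lambda_n\le\Lambda_n$. Then $\lambda\le Ck_n^{1/2}$. This holds by hypothesis if $\nu=\frac12$, and because $k_n^\nu\ge c\xi_n/\Lambda_n$ otherwise.

For $(1-\lambda^{-2})k_n\le x\le k_n$ we have $y_n(p)=\lambda'x^{1/2}$ with $\lambda^2\le\lambda'^2\le\lambda^2+2$. The monotonicity of $\Psi$ gives $\Psi(p,\lambda'/x^{1/2})\le\Psi_n(\lambda)\le1$. By Lemma 1(b),

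$$f(n,p,y_n(p))\ge c\lambda^{2d+1}e^{-\lambda^2\Psi_n(\lambda)}.$$

Hence $J_n\ge cg_n(\lambda_n)/n$ for these $n$, and Theorem 4(i) applies again.

*Step 3: convergence.* Assume that the series in the theorem converge. The boundary $y_n$ need not be monotone in $n$, so we pass to a monotone minorant. Let

$$l=l(n,p)=\min\{i\ge n:p_i\ge p\},\qquad\tilde y_n(p)=y_l(p),$$

with $\tilde y_n(p)=\infty$ if there is no such $i$. Then $\tilde y_n(p)$ is nondecreasing in $n$ and $p$, equals $y_n(p)$ for $p\le p_n$, and is at least $\max(Y_nx^\gamma,r-1)$. It is infinite for $p>\sup_{i\ge n}p_i$. By Theorem 4(ii) it suffices to show that (2.10), formed with $\tilde y_n$, is summable. We split the integral into three regions.

*Region I: $x\le\xi_n$.* This occurs only for $\nu<\frac12$. Put $Y=Y_n\wedge n$ and $w=Yx^\gamma$. By (2.5) we may replace $\tilde y_n(p)$ by $y=\max(w,r-1)$. By (2.11), $x/w\le C\xi_n^{-\gamma}\le e^{-2}$. The integer $m=\lfloor x+y\rfloor+1$ is at least $\max(r,w)$, so

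$$\pi(y)\le(ex/m)^m\le(ex)^re^{r-w},\qquad\rho(y)\le r+w.$$

Now $x=(w/Y)^{1/\gamma}$ and $\log(1/p)\le C(1+|\log w|)\log n$. The contribution to (2.10) is thus at most

$$\frac{C(\log n)^{d-1}}{nY^{r/\gamma}}\int_0^\infty(1+|\log w|)^{d-1}(r+w)^{d+1}w^{r/\gamma-1}e^{-w}\,dw.$$

This is summable by (1.5).

For the other two regions we need a further estimate. If $1\le\lambda\le Rx^{1/2}$, $p$ is small, $s\ge1$ and $y\ge s\lambda x^{1/2}$, then

$$f(n,p,y)\le C\lambda^{2d+1}\exp\big(-\lambda^2\Psi(p,\lambda/x^{1/2})\big)\,s^{-c\lambda^2}.\tag{2.12}$$

To see this, increase $s$ until $y=s\lambda x^{1/2}$. Then $\rho(y)\le2s^2\lambda^2$, and Lemma 1(a) gives

$$\pi(y)\le e\,\pi(\lambda x^{1/2})\exp\Big(-\frac{(s-1)\lambda^2}{2(1+R)}\Big).$$

Half of this exponent absorbs the factor $s^{2d+2}$. Lemma 1(b) and $s-1\ge\log s$ then give (2.12).

If $\nu<\frac12$, $x>\xi_n$ and $\lambda\le\Lambda_n$, then $\lambda^3\le x^{1/2}$. In that case (2.2) yields

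$$\lambda^2\Psi(p,\lambda/x^{1/2})\ge\lambda^2\Psi(p,0)-1.\tag{2.13}$$

*Region II: $\xi_n<x\le k_n$.* Put $\lambda=\bar\lambda_n$. We claim that

$$f(n,p,\tilde y_n(p))\le C\lambda^{2d+1}e^{-\lambda^2\Psi_n(\lambda)}(x/k_n)^{c\lambda^2}.\tag{2.14}$$

For $\nu<\frac12$, apply (2.12) with $s=(k_n/x)^\nu$, and then (2.13). We have $\Psi(p_n,0)-\Psi(p,0)\le p_n\log(k_n/x)$. Since $p_n\to0$, this difference is absorbed by decreasing $c$.

For $\nu=\frac12$, (2.5) lets us replace $\tilde y_n(p)$ by $y=\lambda k_n^{1/2}\le Ck_n$. Since $V'(w)/V(w)^2\ge1/(2w^2)$ for $w\le n/3$, (2.1) gives

$$-x\,\partial_xH(x,y)\ge\frac{xy^2}4\int_0^{1/2}\frac{ds}{(x+sy)^2}\ge\frac{y^2}{8(x+y)}\ge c\lambda^2.$$

Thus $e^{-H(x,y)}\le e^{-\lambda^2\Psi_n(\lambda)}(x/k_n)^{c\lambda^2}$. Also $\rho(x,y)\le2\lambda^2k_n/x$. As $\lambda\to\infty$, (2.14) follows from Lemma 1(b) when $x\ge k_n/2$. When $x<k_n/2$ it follows from Chernoff's bound, because then $(x/k_n)^{c\lambda^2/2}\le C/\lambda$. This proves the claim.

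Since

$$\int_0^{p_n}\Big(\log\frac1p\Big)^{d-1}\Big(\frac p{p_n}\Big)^{c\lambda^2}\frac{dp}p\le CL_n^{d-1}\lambda^{-2},$$

Region II contributes at most $Cg_n(\bar\lambda_n)/n$, which is summable.

*Region III: $x>\max(\xi_n,k_n)$.* Here we sum over $n$ first. As $p_n\to0$, there are arbitrarily large $n_0$ with $p_{n_0}=\max_{n\ge n_0}p_n$. Fix one and consider $n\ge n_0$. Only $p\le p_{n_0}$ contributes.

For such $p$, the set $\{n\ge n_0:p_n<p\}$ is a union of maximal runs $m\le n<l$, and each run satisfies

$$p_m<p\le p_{m-1}.\tag{2.15}$$

The last run is infinite, and $\tilde y_n(p)=\infty$ on it. On a finite run $k_l\ge lp$. With $\lambda=\bar\lambda_m$ we therefore have

$$\tilde y_n(p)\ge\lambda_l(lp)^{1/2}\ge(l/n)^{1/2}\lambda x^{1/2}.$$

Also $\lambda\le Cx^{1/2}$ and $\lambda^2\Psi(p,\lambda/x^{1/2})\ge\lambda^2\Psi_m(\lambda)-1$. For $\nu<\frac12$ these two facts follow from $x>\xi_n$, (2.13) and $p>p_m$. For $\nu=\frac12$ they follow from $x>k_m$, $p>p_m$ and the monotonicity of $\Psi$.

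By (2.12), the sum of $n^{-1}(\log(1/p))^{d-1}f(n,p,\tilde y_n(p))$ over the part of the run in Region III is at most

$$C\lambda^2g_m(\lambda)\sum_{n<l}\frac1n\Big(\frac nl\Big)^{c\lambda^2}\le Cg_m(\bar\lambda_m).$$

Because $k_n\uparrow$, the set of $p$ satisfying (2.15) has $dp/p$-measure at most $\log(m/(m-1))\le2/m$. The total contribution of Region III is thus at most $C\sum_{m>n_0}g_m(\bar\lambda_m)/m<\infty$. □

**PROOF OF COROLLARY 1.** Take $\lambda_n^2=2s\log\log n$ with $s>0$. For $\nu<\frac12$, the series (1.2) is a multiple of the series in (1.1). With $w_n=L_n^{d-1}/n$, the terms of (1.3), respectively (1.4), are $w_n(\log n)^{-s+o(1)}$.

If $s>\kappa$, grouping the $n$ with $2^j<\log n\le2^{j+1}$ shows that the series converges. Conversely, convergence implies $\sum_{i\le n}w_i\le(\log n)^{s+o(1)}$, so that $\kappa\le s$. Theorems 1 and 2 now give the first assertion.

If $p_n\downarrow0$, then $L_n\uparrow$, and hence

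$$\sum_{i\le n}w_i\le L_n^{d-1}(1+\log n),\qquad\sum_{i\le n^2}w_i\ge L_n^{d-1}(\log n-1).$$

It follows that $\kappa=1+\bar\alpha(d-1)$. □

**PROOF OF COROLLARY 2.** Take $\lambda_n^2=2d\log\log n+s\log\log\log n$ with $s>0$. For $\nu<\frac12$, (1.2) converges. The terms of (1.3) and (1.4) are of order $(n\log n)^{-1}(\log\log n)^{d-(s+1)/2}$. They are summable exactly when $s>2d+1$. □
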